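\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\lap}{\textsf{LAP}}
\newcommand{\la}{\textsf{LA}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\eps}{\varepsilon}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1: }}{\hfill\rule{2mm}{2mm}\medskip}

\begin{document}

\title{Lookahead Auctions with Pooling\\ under Limited Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A lookahead auction with pooling (\lap), introduced by Feldman, Gravin, Tang and Wald, is an ascending single-item auction in which the price may jump and the last bidder receives a personalized offer. They showed that \lap\ earns at least $4/7$ of the optimal revenue for independent values. Under arbitrary correlation it guarantees only $1/2$, which requires no jumps at all.

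We determine how fast the benefit of pooling vanishes as correlation grows, for bounded values without ties. If the values are independent given a hidden state with $m$ possible outcomes, the worst-case ratio is $\frac12+\frac{1+o(1)}{2m}$ as $m\to\infty$. Our hard instances have two bidders. They give $8/13$ with two states and fall below $4/7$ with five. The asymptotically matching guarantee holds for any number of bidders. For Markov random fields of maximum weighted degree $D$, we show that the worst-case ratio is $\frac12+\Theta(e^{-D})$.
\end{abstract}

\section{Introduction}

The revenue-optimal auction for a single item is well understood when the bidders' values are independent~\cite{Myerson81}. Independence, however, is a strong assumption. Bidders often respond to a common circumstance that the seller does not observe, such as the state of a resale market. It is therefore important to know which guarantees of simple auctions survive a limited amount of correlation.

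\paragraph{Lookahead auctions with pooling.}
Ronen's lookahead auction (\la)~\cite{Ronen01} raises a common price until one bidder is left, and then makes her the best take-it-or-leave-it offer. It earns half of the optimal revenue under every prior, and no more than that in the worst case, even for independent values.

Feldman, Gravin, Tang and Wald~\cite{FGTW22} let the common price jump over an interval of values, with a uniform lottery if everybody drops out. For independent values they proved that the ratio of this format, \lap, lies between $4/7$ and $3/4$. For correlated values they showed that it is $1/2$. In their hard instance, the high value encodes the low value to arbitrary precision, and they remark that such a prior is unrealistic. This leaves open how far the positive result extends. Does pooling still help under mild correlation, and by how much?

We answer this question for two standard models. In the first, the values are independent given a hidden state with $m$ possible outcomes. In the second, they form a Markov random field of bounded weighted degree. Two states already show the main obstruction.

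\begin{example}
With probability $3/4$, bidder $A$ has value $1$, and bidder $B$ has an equal-revenue value: $\Pr[b\ge t]=R/t$ for $t\ge R$, with $R=4/3$. Otherwise $A$ has value $2$ and $R=4$. Truncate $B$'s value at a huge $K$, and discretize it on two fine grids, one per state, that share only the point $K$. We ignore the resulting small errors.

The seller can offer $K$ to $B$ and, after a refusal, read the state off $B$'s bid and charge $A$ her value. This earns $2+\frac54$, whereas \la\ earns $2$. A jump from $S$ to $T\in[R,K]$ that passes $A$'s value earns $S+\frac12(1-\frac ST)R$. So the jump from $1$ to $2$ earns $4/3$ in the first state, the jump from $2$ to $K$ earns $4$ in the second, and the jump from $1$ to $K$ earns $2$ overall. Each exactly ties with \la, and the ratio is $8/13$.
\end{example}

\subsection{Our Results}

Throughout, values are bounded and ties between bidders have probability zero. The benchmark is the optimal dominant-strategy, ex-post individually rational auction. Neither auction observes the hidden state.

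Let $\rho_m$ be the worst-case ratio of \lap\ over all priors with $m$ hidden states and any number of bidders. Define $V_0=0$ and $V_k=(1+V_{k-1}^2)/2$.

\medskip
\noindent{\bf Theorem} (Theorems~\ref{thm:state} and~\ref{thm:hard}){\bf:}
For every $m\ge1$ we have $\frac12<\rho_m\le\frac1{1+V_m}\le\frac12+\frac1{2m+4}$. As $m\to\infty$, we have $\rho_m\ge\frac12+\frac1{2m}-O\big(\frac1{m\ln m}\big)$.
\medskip

For $m=1,\dots,5$ the bound $1/(1+V_m)$ equals $2/3$, $8/13$, $128/217$, $0.574\ldots$ and $0.563\ldots$. So the $4/7$ guarantee cannot be extended to five states, although pooling beats $1/2$ for every fixed number of states. The two bounds agree in the leading constant of the advantage over $1/2$. We do not determine $\rho_m$ exactly for fixed $m$.

\medskip
\noindent{\bf Theorem} (Theorems~\ref{thm:mrf} and~\ref{thm:hardmrf}){\bf:}
Over Markov random fields with maximum weighted degree at most $D$ and any number of bidders, the worst-case ratio of \lap\ is $\frac12+\Theta(e^{-D})$.
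\medskip

The analysis in~\cite{FGTW22} uses virtual values and the ex-ante relaxation, which rely on independence. We instead compare \lap\ directly with an arbitrary truthful auction. A suitably randomized jump from $S$ to $T$ lets us replace the second-highest value, in Ronen's analysis, by the harmonic mean of $S$ and $T$. For values confined to $M$ levels, a good choice of jumps makes this replacement gain a factor of about $1+2/M$. Finally, an auction that earns nearly twice as much as \lap\ must charge the lower bidder essentially one price per state and scale. These prices serve as the levels.

\subsection{Related Work}

The closest work is~\cite{FGTW22}. We borrow its reduction to the top two bidders with an outside option, and its idea of letting the high value reveal the low one. We know of no earlier bounds for \lap\ between the independent and the fully general case. Celis et al.~\cite{CLMN14} study a related format that offers a choice between a posted price and a lottery. Another way to strengthen \la\ is to run an arbitrary auction among the top $k$ bidders~\cite{Ronen01,DFK11,CHLW11,DU18}.

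Markov random fields were used to model dependent item values by Brustle, Cai and Daskalakis~\cite{BCD20}, Cai and Oikonomou~\cite{CO21}, and Livanos, Patton and Singla~\cite{LPS24}. We take the degree parameter, and the comparison with a product measure, from this line of work. Fischer and Schewior~\cite{FS26} parameterize prophet inequalities by the number of components of a mixture. The sequence $V_k$ is Moser's solution to Cayley's stopping problem~\cite{Moser56}. Our proofs also adapt Myerson's ironing and the cut-and-paste argument from communication complexity.

\section{Preliminaries}

There are $n\ge2$ bidders. A \emph{prior} is a distribution of bounded, nonnegative values $\mathbf v=(v_1,\dots,v_n)$ with $\Pr[v_i=v_j]=0$ for $i\ne j$. Atoms are allowed. We write $\E[Z;\cE]$ for the expectation of $Z$ times the indicator of $\cE$.

Let $\opt$ be the supremum of the revenues of randomized mechanisms on $\mathbb R_{\ge0}^n$ that are dominant-strategy incentive compatible (DSIC) and individually rational (IR) at every profile, in expectation over their coins. By Myerson's lemma~\cite{Myerson81}, the allocation $x_i$ of such a mechanism is nondecreasing in $v_i$, and the payment satisfies
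\begin{equation}\label{eq:myerson}
p_i(\mathbf v)\le v_i\,x_i(\mathbf v)-\int_0^{v_i}x_i(z,\mathbf v_{-i})\dd z .
\end{equation}

\paragraph{Lookahead auctions with pooling.}
We use the format of~\cite{FGTW22}. A cutoff price rises from $0$, and a bidder drops out when it passes her value. While at least two bidders are active, the seller either raises the cutoff continuously or jumps from its current value $S$ to some $T>S$. This choice may depend on the prior and on who has dropped out at which price. As in the auctions of~\cite{FGTW22}, a jump may start at the price where a bidder has just dropped out. The auction ends in one of three ways.
\begin{itemize}
\item A continuous increase leaves one bidder. She is offered a price $r$ that is at least the cutoff.
\item A jump with $k$ active bidders leaves nobody. One of the $k$, chosen uniformly, buys at price $S$.
\item A jump with $k$ active bidders leaves one. She is offered $S$ with probability $1/k$, and a price $r\ge T$ otherwise.
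\end{itemize}
The price $r$ maximizes revenue for the survivor's posterior given all other values. These auctions are DSIC and IR~\cite[Theorem~1]{FGTW22}. We also write $\lap$ for the supremum of their revenues. In proving a guarantee we may randomize the jumps and use suboptimal prices $r$, since neither increases this supremum.

Suppose that two bidders with values $X<Y$ are active at a jump from $S$ to $T$, and $X\in[S,T)$. The expected revenue is then
\begin{equation}\label{eq:jump}
S-\tfrac S2\,\one{Y\ge T}+\tfrac r2\,\one{Y\ge r}.
\end{equation}

\paragraph{Limited correlation.}
An \emph{$m$-state prior} is a mixture of at most $m$ product distributions. A prior is a \emph{Markov random field of degree at most $D$} if its density with respect to some product distribution is proportional to $\exp(\sum_e\psi_e(\mathbf v_e))$, where $e$ ranges over sets of at least two bidders, and $|\sum_{e\ni i}\psi_e(\mathbf v_e)|\le D$ for all $i$ and $\mathbf v$.

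\section{\lap\ for Hidden-State Priors}

In this section we prove the guarantees. All implicit constants are absolute.

\begin{theorem}\label{thm:state}
For every $m\ge2$ and every $m$-state prior, with any number of bidders,
$\lap\ge\big(\frac12+\frac1{2m}-O(\frac1{m\ln m})\big)\opt$.
\end{theorem}

Since $\rho_m$ is nonincreasing in $m$, the theorem implies $\rho_m>1/2$ for all $m$.

We reduce to two bidders $A,B$ whose values $a,b\ge c$ have a joint prior $\mu$, where $c\ge0$ is an outside option of the seller. A \emph{rule} selects at most one winner at each pair $(a,b)\in\mathbb R^2_{\ge0}$, in such a way that a winner still wins if she raises her value. The winner pays her threshold $\theta_A(b)$ or $\theta_B(a)$, the infimum of her winning values. If nobody wins, the seller receives $c$. The \emph{value} of the rule is the seller's expected income.

\begin{lemma}\label{lem:main}
Let $\mu$ be an $m$-state prior, $m\ge2$. The value of any rule is at most $2-\frac2m+O(\frac1{m\ln m})$ times the best revenue of a \lap\ on $A,B$ that starts at cutoff $c$.
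\end{lemma}

\begin{proofof}{Theorem~\ref{thm:state}}
Raise the cutoff continuously until two bidders $A,B$ remain. Condition on their identities and on all other values, and let $c$ be the current cutoff ($c=0$ if $n=2$). Given the other values, the event that $A$ and $B$ remain is a product set. Hence the conditional law $\mu$ of $(a,b)$ is almost surely an $m$-state prior.

Fix a DSIC and IR mechanism. By IR, the other bidders pay at most $c(1-x_A-x_B)$ in total. We now use a standard two-bidder decomposition (cf.~\cite{DFK11}). Draw $U$ uniformly from $(0,1)$. Let $A$ win if $U<x_A$, and let $B$ win if $1-U<x_B$. For each $U$ this is a rule, since $x_A+x_B\le1$. The average over $U$ of a bidder's threshold payment is the right-hand side of~\eqref{eq:myerson}. So the conditional revenue of the mechanism is at most the average value of these rules.

Apply Lemma~\ref{lem:main} and take expectations.\footnote{Near-optimal continuations can be chosen measurably. By~\eqref{eq:jump} and dominated convergence, one may keep finitely many jumps and round their endpoints down to $c+\mathbb Q_{\ge0}$, with arbitrarily small loss. This leaves countably many schedules.} The theorem follows because $\frac1{2-z}\ge\frac12+\frac z4$ for $z<2$.
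\end{proofof}

We now prove Lemma~\ref{lem:main}. No assumption on the correlation is used before Lemma~\ref{lem:state}.

\subsection{Pooling and Harmonic Means}

Fix $\mu$ and a rule. Let $X=\min(a,b)$ and $Y=\max(a,b)$, and let $\cT$ be the event that the higher bidder wins. Outside $\cT$, denote the seller's income by $P$. It is either the lower bidder's threshold or $c$, so $P\le X$. The value of the rule is $\Top+\Low$, where $\Top$ is the contribution of $\cT$ and $\Low=\E[P;\cT^c]$.

Let $q$ be the maximum of $X$ and the higher bidder's threshold (an infinite price earns nothing). It depends only on the identity and value of the lower bidder. On $\cT$ we have $Y\ge q$, and the rule collects at most $q$. So an auction without jumps earns at least $\Top$ by offering $q$, and earns $\E[X]\ge\Low$ by offering $X$. This is Ronen's argument.

If the best \lap\ revenue is $0$, the rule therefore has value $0$. Otherwise, scale the values so that this revenue is $1$. Then $\Top\le1$ and $\E[X]\le1$. Our goal is a lower bound on
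\[
\Delta=2-\Top-\Low\ \ge 0 .
\]
Define the \emph{waste} $Z$ to be $X$ on $\cT$ and $X-P$ outside $\cT$. Then $Z\ge0$ and
\begin{equation}\label{eq:waste}
\E[Z]=\E[X]-\Low\le\Delta .
\end{equation}

Consider a family of disjoint intervals $[S,T)\subseteq[c,\infty)$ with $0<S<T<\infty$. Let $H(x)=\frac{2ST}{S+T}$ for $x\in[S,T)$, and $H(x)=0$ outside the intervals. Call an interval \emph{long} if $T>3S$.

\begin{lemma}\label{lem:harmonic}
For every finite family of this kind,
\[
\E[H(X);\cT^c]-\sum_{[S,T)\ \mathrm{long}}T\cdot\Pr[\cT,\ X\in[S,T)]\ \le\ 2-\Top .
\]
\end{lemma}

\begin{proof}
Jump over each interval $[S,T)$ with probability $\frac T{S+T}$, and raise the cutoff continuously otherwise. After a continuous ending, offer $q$. After a jump, use $r=T$ with probability $S/T$, and $r=q':=\max(q,T)$ otherwise. By~\eqref{eq:jump}, at a profile with $X\in[S,T)$, twice the expected revenue equals
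\[
\frac{2ST}{S+T}+\frac{T-S}{S+T}\,q'\,\one{Y\ge q'}+\frac{2S}{S+T}\,q\,\one{Y\ge q}.
\]
This is always at least $H(X)$. On $\cT$ we have $Y\ge q$, and there are two cases.
\begin{itemize}
\item If $Y\ge T$, the last two terms sum to at least $q$.
\item If $Y<T$, then $q<T$, and the expression equals
$q+\frac{2ST-(T-S)q}{S+T}\ge q+\frac{T(3S-T)}{S+T}$.
This is at least $q-T$ for a long interval, and at least $q$ for any other.
\end{itemize}
If $X$ lies in no interval, the revenue is nonnegative, and equals $q$ on $\cT$. Take expectations and recall that this auction earns at most $1$. \qed
\end{proof}

\subsection{Rounding to Levels}

Fix $\Lambda>1$. For a shift $s\in[0,1)$, the \emph{windows} are the nonempty sets of the form $[\Lambda^{k+s},\Lambda^{k+1+s})\cap[c,\infty)$ with $k\in\mathbb Z$. Let $\beta(x)$ be the right endpoint of the window containing $x>0$. For uniform $s$, the mean of $\sqrt{x/\beta(x)}$ is $\int_0^1\Lambda^{-z/2}\dd z\le2/\ln\Lambda$. We can thus fix $s$ so that
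\begin{equation}\label{eq:shift}
\E\Big[X\sqrt{X/\beta(X)}\Big]\le\frac2{\ln\Lambda}.
\end{equation}
Here and below, profiles with $X=0$ contribute zero.

Let $M\ge6$ and $0<\gamma\le1/2$. An \emph{$(M,\gamma)$-system} specifies, in each window $[\alpha,\beta)$, a set of $k\le M$ \emph{levels}
\[
\alpha=\ell_1<\dots<\ell_k<\ell_{k+1}:=\beta,\qquad\text{with }\ell_{i+1}\le(1+\gamma)\ell_i\text{ for all }i\le k .
\]
Let $\fl x$ be the largest level that is at most $x$, and put
\[
\eps=\frac2{(1+\gamma)M},\qquad g(x)=\fl x\Big(1-2\eps\sqrt{\fl x/\beta(x)}\Big).
\]
Since $\eps\le1/3$, the function $g$ is nonnegative and nondecreasing on each window.

\begin{lemma}\label{lem:round}
For every finite measure $\lambda$ on a window, there is a partition of the window into finitely many intervals with $(1-\eps)\int H\dd\lambda\ge\int g\dd\lambda$.
\end{lemma}

\begin{proof}
Let $u_i=1/\ell_i$, $u_*=u_{k+1}$ and $Q_i=\lambda([\ell_i,\beta))$. Let $W_i$ be the maximum of $\int_{[\ell_i,\beta)}H\dd\lambda$ over partitions of $[\ell_i,\beta)$ with endpoints among $\ell_i,\dots,\ell_{k+1}$. Set $W_{k+1}=0$. Choosing $[\ell_i,\ell_j)$ as the first interval shows that
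\begin{equation}\label{eq:bellman}
0\le Q_i-Q_j\le\frac{u_i+u_j}2\,(W_i-W_j)\qquad\text{for }i<j .
\end{equation}
Let $\widehat W$ be the least concave majorant of the points $(u_i,W_i)$ on $[u_*,u_1]$. It is piecewise linear and nondecreasing, with $\widehat W(u_*)=0$ and $\widehat W(u_1)=W_1$.

We claim that $Q_i\le\int_{u_*}^{u_i}u\,\widehat W'(u)\dd u$ for all $i$. This holds for $i=k+1$. For $i\le k$, let $j>i$ be the smallest index with $\widehat W(u_j)=W_j$. Then $\widehat W$ is linear on $[u_j,u_i]$, so~\eqref{eq:bellman} gives
\[
Q_i-Q_j\le\frac{u_i+u_j}2\big(\widehat W(u_i)-\widehat W(u_j)\big)=\int_{u_j}^{u_i}u\,\widehat W'(u)\dd u .
\]
The claim follows by downward induction.

On the window, $g$ is a nonnegative combination of the functions $\one{x\ge\ell_i}$. Therefore
\[
\int g\dd\lambda\le\int_{u_*}^{u_1}u\,g(1/u)\,\widehat W'(u)\dd u .
\]
By concavity, $\widehat W'$ is almost everywhere a nonnegative combination of indicators of intervals $[u_*,u_i]$. To bound the right-hand side by $(1-\eps)W_1$, it thus suffices to prove
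\begin{equation}\label{eq:avg}
\int_{u_*}^{u_i}\big(1-u\,g(1/u)\big)\dd u\ge\eps\,(u_i-u_*)\qquad\text{for all }i .
\end{equation}
For $u\in(u_{j+1},u_j]$ we have $(u/u_j)^{3/2}\ge(2/3)^{3/2}>1/2$, and hence
\[
1-u\,g(1/u)=1-\frac u{u_j}+2\eps\Big(\frac u{u_j}\Big)^{3/2}\sqrt{\frac{u_*}u}\ \ge\ 1-\frac u{u_j}+\eps\sqrt{\frac{u_*}u}.
\]
Moreover,
\[
\int_{u_{j+1}}^{u_j}\Big(1-\frac u{u_j}\Big)\dd u=\frac{(u_j-u_{j+1})^2}{2u_j}\ge\frac2{1+\gamma}\big(\sqrt{u_j}-\sqrt{u_{j+1}}\big)^2 .
\]
Sum over $j=i,\dots,k$ and apply Cauchy--Schwarz to these at most $M$ terms. The left-hand side of~\eqref{eq:avg} is then at least
\[
\eps(\sqrt{u_i}-\sqrt{u_*})^2+2\eps\sqrt{u_*}\,(\sqrt{u_i}-\sqrt{u_*})=\eps\,(u_i-u_*),
\]
as required. \qed
\end{proof}

The partition in Lemma~\ref{lem:round} may contain long intervals, which Lemma~\ref{lem:harmonic} penalizes. We pay for them by adding a small background measure on which long intervals perform poorly.

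\begin{lemma}\label{lem:key}
For an $(M,\gamma)$-system, let $\Err=\E[(P-\fl X)^+;\cT^c]$. Then
\[
\big(1+11(\gamma+\eps)\Lambda\ln\Lambda\big)\,\Delta+\Err\ \ge\ \eps\Big(1-\frac4{\ln\Lambda}\Big).
\]
\end{lemma}

\begin{proof}
For a window $I=[\alpha,\beta)$, let $\lambda_I$ be the measure $\Pr[\cT^c,\ X\in\cdot\,]$ on $I$, and let $t_I=\E[X;\cT,\ X\in I]$. Apply Lemma~\ref{lem:round} to $\lambda_I+11\Lambda t_I\,x^{-2}\dd x$. Let $\chi_I=1$ if the resulting partition has a long interval, and $\chi_I=0$ otherwise.

On each interval, $\int_S^TH(x)x^{-2}\dd x=2\frac{T-S}{T+S}$. The function $\ln z-2\frac{z-1}{z+1}$ is increasing, vanishes at $1$, and exceeds $1/11$ at $3$. Hence
\[
\int_IH(x)\,x^{-2}\dd x\le\ln(\beta/\alpha)-\chi_I/11 .
\]
Also $g(x)\ge(1-\gamma-2\eps)x$ and $\beta/\alpha\le\Lambda$. The conclusion of Lemma~\ref{lem:round} therefore implies
\begin{equation}\label{eq:window}
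(1-\eps)\Big(\int H\dd\lambda_I-\chi_I\Lambda t_I\Big)\ge\int g\dd\lambda_I-11(\gamma+\eps)\Lambda\ln\Lambda\cdot t_I .
\end{equation}

We sum~\eqref{eq:window} over the windows. All series converge absolutely, since $H(x)\le2x$. Inside $I$ we have $T\le\Lambda X$, so the long intervals of $I$ contribute at most $\chi_I\Lambda t_I$ to the penalty in Lemma~\ref{lem:harmonic}. Apply that lemma to finitely many windows and pass to the limit. The left-hand sides then sum to at most
\[
(1-\eps)(2-\Top)\le\Low+\Delta-\eps,
\]
where we used $2-\Top=\Low+\Delta\ge1$. On the right, $\sum_It_I\le\Delta$ by~\eqref{eq:waste}, and $\sum_I\int g\dd\lambda_I\ge\Low-\Err-4\eps/\ln\Lambda$ by~\eqref{eq:shift}. Rearranging proves the lemma. \qed
\end{proof}

\subsection{Choosing the Levels}

It remains to make $\Err$ small using few levels. Fix an integer $N\ge3$ and $\zeta\in(0,1]$. The \emph{fine grid at $z$} consists of the points $z(1+i\zeta/N)$ for $0\le i<N$. In each window $I=[\alpha,\beta)$ we start with at most $2N$ \emph{basic levels}: the points $\alpha\Lambda^{i/N}$ for $0\le i<N$, and the fine grid at $c$. Points outside $I$ are always discarded. We may then take $\gamma=\Lambda^{1/N}-1$.

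Call a profile \emph{missed} if the lower bidder wins and $P-\fl X>\zeta X/N$. Adding levels never creates missed profiles. If a window uses the fine grid at $z$, then no profile in that window with $X\in[z,(1+\zeta)z]$ is missed. In particular, the missed profiles with $X\in I$ belong to the event
\[
\cE_I=\{X\in I'\},\qquad\text{where } I'=I\cap[(1+\zeta)c,\infty).
\]
Let $\cB_I=\cE_I\cap\{Z\ge\zeta X/2\}$. A profile of $\cE_I$ at which the lower bidder does not win has $Z\ge X-c\ge\frac{\zeta}{1+\zeta}X$, and so belongs to $\cB_I$.

\begin{lemma}\label{lem:err}
Suppose that, for every window $I$, the missed profiles in $\cE_I$ have probability at most $\kappa\sqrt{\mu(\cB_I)\mu(\cE_I)}$. Then $\Err\le\zeta/N+\gamma\kappa\Lambda\sqrt{2\Delta/\zeta}$.
\end{lemma}

\begin{proof}
If nobody wins, then $P=c\le\fl X$. So profiles that are not missed contribute at most $\zeta\,\E[X]/N\le\zeta/N$. A missed profile has $P-\fl X\le\gamma X$. As $X$ varies by a factor of at most $\Lambda$ within a window,
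\[
\E[X;\text{missed}]\le\kappa\Lambda\sum_I\sqrt{\E[X;\cB_I]\;\E[X;\cE_I]} .
\]
We have $\sum_I\E[X;\cE_I]\le1$, and $\sum_I\E[X;\cB_I]\le2\Delta/\zeta$ by~\eqref{eq:waste}. Apply Cauchy--Schwarz. \qed
\end{proof}

\begin{lemma}\label{lem:state}
If $\mu$ is an $m$-state prior, then adding at most $m$ levels per window gives the hypothesis of Lemma~\ref{lem:err} with $\kappa=3$.
\end{lemma}

\begin{proof}
Fix a window and drop the subscript $I$. Let $\cG\subseteq\cE$ be the event that $X\in I'$ and the lower bidder wins. Take $(a,b),(a',b')\in\cG$ with $X(a,b)<P(a',b')$. We claim that the crossed profiles $(a,b')$ and $(a',b)$ both lie in $\cE$, and that one of them lies in $\cB$. By symmetry, assume $a<b$.

\smallskip\noindent{\bf Case 1:} $a'<b'$. Then $a<\theta_A(b')\le a'<b'$. Both crossed profiles have their minimum in $[a,a']\subseteq I'$. At $(a,b')$ bidder $A$ is lower and loses, so this profile is in $\cB$.

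\smallskip\noindent{\bf Case 2:} $b'<a'$. Then $a<\theta_B(a')\le b'<a'$. Since $A$ wins at $(a,b)$, she wins at $(a',b)$. So $B$ loses at $(a',b)$ but wins at $(a',b')$, which forces $b<b'$. Thus $a<b<b'<a'$, and both crossed profiles have their minimum in $[a,b']\subseteq I'$. At $(a',b)$ the higher bidder wins, so this profile is in $\cB$.

\smallskip
Write $\mu=\sum_j\pi_j\mu_j$ with product distributions $\mu_j$. Crossing two independent samples from $\mu_j$ gives two independent samples from $\mu_j$. Hence, for every $t$,
\begin{equation}\label{eq:cross}
\mu_j(\cG,\,X\le t)\cdot\mu_j(\cG,\,P>t)\le\sigma_j^2,\qquad\text{where }\sigma_j=\sqrt{2\mu_j(\cB)\mu_j(\cE)} .
\end{equation}
If $\mu_j(\cG)\le\sigma_j$, add no level for state $j$. Otherwise add the level
\[
\ell=\inf\{t:\mu_j(\cG,\,X\le t)>\sigma_j\}\in I'.
\]
Then $\mu_j(\cG,\,X<\ell)\le\sigma_j$, and letting $t\downarrow\ell$ in~\eqref{eq:cross} gives $\mu_j(\cG,\,P>\ell)\le\sigma_j$. A profile with $P\le\ell\le X$ is not missed. By Cauchy--Schwarz, the missed profiles in $\cE$ have probability at most $\sum_j2\pi_j\sigma_j\le2\sqrt{2\mu(\cB)\mu(\cE)}$. \qed
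\end{proof}

\begin{proofof}{Lemma~\ref{lem:main}}
We must show $\Delta\ge\frac2m-O(\frac1{m\ln m})$. Since $\Delta\ge0$, we may assume that $m$ is large. We may also assume $\Delta\le2/m$. Take
\[
\Lambda=m^{1/4},\qquad N=\lceil m/\ln m\rceil,\qquad\zeta=1/\ln^2m,\qquad M=m+2N .
\]
Then $\gamma=O(m^{-1}\ln^2m)$ and $\eps(1-4/\ln\Lambda)=\frac2m-O(\frac1{m\ln m})$. By Lemmas~\ref{lem:err} and~\ref{lem:state},
\[
\Err\le\frac1{m\ln m}+O(m^{-5/4}\ln^3m).
\]
Finally, $(\gamma+\eps)\Lambda\ln\Lambda\cdot\Delta=O(m^{-7/4}\ln^3m)$. Substituting these estimates into Lemma~\ref{lem:key} completes the proof.
\end{proofof}

\begin{remark}
Theorem~\ref{thm:state} also holds under arbitrary correlation if all bidders, except possibly one, have at most $m$ possible values. Indeed, one of the top two bidders then has at most $m$ values, and her value can serve as the state of $\mu$. The instances of Theorem~\ref{thm:hard} belong to this class too.
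\end{remark}

\subsection{Extension to Markov Random Fields}

\begin{theorem}\label{thm:mrf}
For every Markov random field of degree at most $D$, with any number of bidders, $\lap\ge\big(\frac12+\Omega(e^{-D})\big)\opt$.
\end{theorem}

\begin{proof}
Use the same reduction to two bidders. Once the other values are fixed, the potentials $\psi_e$ with $A\notin e$ depend only on $b$, and the remaining potentials sum to a number in $[-D,D]$. So $e^{-D}\nu\le\mu\le e^D\nu$ for some finite product measure $\nu$. It suffices to prove $\Delta=\Omega(e^{-D})$. Take
\[
\Lambda=e^8,\qquad N=\lceil320\,e^D\rceil,\qquad\zeta=1/20,
\]
so that $\gamma\le16/N\le\zeta$.

Fix a window with $\mu(\cE)>0$. To its basic levels add the left endpoint of $I'$ and $N-1$ quantiles of $X$ given $\cE$. The levels cut $I'$ into open intervals $J_1<J_2<\cdots$, each with $\mu(X\in J_i)\le\mu(\cE)/N$. At a missed profile, $P$ and $X$ lie in the same $J_i$.

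Let $w_i$ be the probability that $A$ is lower and wins with $P,X\in J_i$. Define the disjoint sets $C_i=\{b:\theta_A(b)\in J_i,\ b>\theta_A(b)\}$. Then $w_i\le\mu(J_i\times C_i)$ and $w_i\le\mu(\cE)/N$.

Write $i\ll j$ if $\inf J_j\ge(1+\zeta)\sup J_i$. In this case both crossed rectangles lie in $\cB$, up to ties:
\begin{itemize}
\item On $J_i\times C_j$ we have $a<\theta_A(b)<b$. So $X=a\in I'$, and the lower bidder loses.
\item On $J_j\times C_i$, bidder $A$ wins and $X\in[\theta_A(b),a]\subseteq I'$. Either she is the higher bidder, or $Z=a-\theta_A(b)\ge\frac\zeta{1+\zeta}X$.
\end{itemize}
Comparison with $\nu$ gives $\mu(J_i\times C_j)\,\mu(J_j\times C_i)\ge e^{-4D}w_iw_j$. All these rectangles are disjoint, so the AM--GM inequality yields
\[
\mu(\cB)\ge2e^{-2D}\sum_{i\ll j}\sqrt{w_iw_j}\ge\frac{2e^{-2D}N}{\mu(\cE)}\sum_{i\ll j}w_iw_j .
\]
Hence $\sum_{i\ll j}w_iw_j\le\sigma^2$, where $\sigma=e^D\sqrt{\mu(\cB)\mu(\cE)/N}$.

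If $\sum_iw_i\le\sigma$, add nothing. Otherwise let $h$ be the first index with $\sum_{i\le h}w_i>\sigma$. Then $\sum_{i<h}w_i\le\sigma$ and $\sum_{j:\,h\ll j}w_j\le\sigma$. Put $z=\inf J_h$. The intervals not counted in these two sums lie in
\[
[z,(1+\gamma)^2(1+\zeta)z]\subseteq[z,(1+\zeta)^3z].
\]
Add the fine grids at $z$, $(1+\zeta)z$ and $(1+\zeta)^2z$. In either case, the missed profiles of this window at which $A$ wins now have probability at most $2\sigma$.

Do the same for $B$. We have used at most $M=9N$ levels per window, and Lemma~\ref{lem:err} applies with $\kappa=4e^D/\sqrt N\le4\sqrt N$. It gives $\Err\le\frac1{20N}+O(\sqrt{\Delta/N})$. Since $\eps\ge\frac1{5N}$, the right-hand side of Lemma~\ref{lem:key} is at least $\frac1{10N}$. Multiplying that lemma by $N$, we obtain
\[
O(N\Delta)+O(\sqrt{N\Delta})\ge1/20 .
\]
Thus $\Delta=\Omega(1/N)=\Omega(e^{-D})$. \qed
\end{proof}

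\section{Hard Instances for \lap}

In this section we show that both guarantees are asymptotically tight. We construct a prior under which no jump improves on \la, up to a discretization error.

Recall that $V_0=0$ and $V_k=(1+V_{k-1}^2)/2$. Since $V_1=\frac12$ and $\frac1{1-V_k}=\frac1{1-V_{k-1}}+\frac1{1+V_{k-1}}$, induction gives
\begin{equation}\label{eq:moser}
0<1-V_k\le\frac2{k+3}\qquad\text{for }k\ge1 .
\end{equation}
Let $u_1=1$ and $u_{j+1}=V_{m-j}\,u_j$, so that $1=u_1>\dots>u_m>u_{m+1}=0$. For $j\le m$ put
\[
\pi_j=u_j^2-u_{j+1}^2,\qquad a_j=\frac1{u_j},\qquad R_j=\frac2{u_j+u_{j+1}} .
\]
Then $\sum_j\pi_j=1$ and $a_j<R_j<a_{j+1}$, where $a_{m+1}=\infty$. Fix $\delta\in(0,1)$ and $K=R_m/\delta$. The prior is as follows.
\begin{itemize}
\item State $j$ has probability $\pi_j$. In this state, $A$ has value $a_j$.
\item In state $j$, the value of $B$ has a distribution $G_j$ on a finite set $\Omega_j$ with minimum $R_j$ and maximum $K$. It is given by $\Pr[b\ge t]=R_j/t$ for $t\in\Omega_j$.
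\item Consecutive points $t<t'$ of $\Omega_j$ satisfy $t\ge(1-\delta)t'$. The sets $\Omega_j\setminus\{K\}$ are pairwise disjoint and contain none of $a_1,\dots,a_m$.
\end{itemize}

\begin{theorem}\label{thm:hard}
For every $m\ge1$, this two-bidder $m$-state prior satisfies $\lap\le2+\delta$ and $\opt\ge2+2(1-\delta)V_m$. Consequently,
\[
\rho_m\le\frac1{1+V_m}\le\frac12+\frac1{2m+4}.
\]
\end{theorem}

\begin{proof}
We have $\pi_jR_j=2(u_j-u_{j+1})$, so $\sum_j\pi_jR_j=2$. Downward induction shows that $\sum_{i\ge j}\pi_ia_i=2u_jV_{m-j+1}$. Indeed, with $V=V_{m-j}$, the induction step is $u_j(1-V^2)+2u_jV^2=u_j(1+V^2)$. In particular, $\sum_j\pi_ja_j=2V_m$.

For the bound on $\opt$, sell to $B$ at price $K$ if $b\ge K$. If $b\in\Omega_j\setminus\{K\}$, offer the price $a_j$ to $A$. Otherwise keep the item. Each bidder faces a price that does not depend on her own bid, so this auction is DSIC and IR. It earns
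\[
\sum_j\pi_j\big(R_j+(1-R_j/K)\,a_j\big)\ge2+2(1-\delta)V_m .
\]

With two bidders, the jumps of a \lap\ form a fixed family of disjoint intervals, because the auction ends at the first dropout. We bound the revenue for any such family and any final prices. Bidder $B$ is always the higher bidder, and in state $j$ every price $r$ satisfies $r\Pr[b\ge r]\le R_j$. So if no interval contains $a_j$, state $j$ yields at most $R_j$.

Now let an interval $[S,T)$ contain exactly $a_i,\dots,a_k$. Fix $j\in\{i,\dots,k\}$ and put $T'=\max(T,R_j)$. We claim that state $j$ yields at most
\begin{equation}\label{eq:statebound}
S+\Big(1-\frac S{T'}\Big)\frac{R_j}2+\frac{\delta a_j}2 .
\end{equation}
If $T>K$, the revenue is just $S$. If $T\le K$, then $\Pr[b\ge T]\ge(1-\delta)R_j/T'$, and the claim follows from~\eqref{eq:jump}, since $SR_j/T'\le a_j$.

For $T'\ge R_j$, the expression~\eqref{eq:statebound} is increasing in both $S$ and $T'$. We have $S\le a_i$ and $T'\le a_{k+1}$. Apart from the terms with $\delta$, states $i,\dots,k$ therefore contribute at most
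\[
\frac{u_i^2-u_{k+1}^2}{u_i}+\Big(1-\frac{u_{k+1}}{u_i}\Big)(u_i-u_{k+1})=2(u_i-u_{k+1})=\sum_{j=i}^k\pi_jR_j .
\]
The total revenue is thus at most $\sum_j\pi_j(R_j+\delta a_j/2)\le2+\delta$. To bound $\rho_m$, let $\delta\to0$ and use~\eqref{eq:moser}. \qed
\end{proof}

Adding a little probability on mismatched pairs of states turns this prior into a Markov random field.

\begin{theorem}\label{thm:hardmrf}
For every $D\ge0$ there is a two-bidder Markov random field of degree at most $D$ with $\lap\le\big(\frac12+O(e^{-D})\big)\opt$.
\end{theorem}

\begin{proof}
Take $m=\lceil e^D\rceil$ and $\delta=e^{-D}/2$ in the construction above. Let $\mu_{ij}$ be the distribution in which $a=a_i$ and $b\sim G_j$. Define the unnormalized measures
\[
\mu=\sum_j\pi_j\,\mu_{jj}+e^{-2D}\sum_{i\ne j}\sqrt{\pi_i\pi_j}\,\mu_{ij},
\qquad
\nu=\sum_{i,j}\sqrt{\pi_i\pi_j}\,\mu_{ij}.
\]
The measure $\nu$ is a product, and $e^{-2D}\nu\le\mu\le\nu$. So $\mu$ has density $e^{\psi-D}$ with respect to $\nu$, where $|\psi|\le D$. After normalization, it is a Markov random field of degree at most $D$ without ties. Normalization does not affect the ratio, so we compute revenues under $\mu$.

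The auction from the previous proof still earns at least $2+2(1-\delta)V_m$, which is $4-O(e^{-D})$. Any \lap\ earns at most $2+\delta$ on the first sum, because that bound allowed arbitrary final prices.

On $\mu_{ij}$, a DSIC and IR auction collects at most $a_i\le R_i$ from $A$ and, by~\eqref{eq:myerson}, at most $R_j$ from $B$. So the second sum contributes at most
\[
2e^{-2D}\Big(\sum_i\sqrt{\pi_i}\Big)\Big(\sum_j\sqrt{\pi_j}\,R_j\Big).
\]
Here $\sum_i\sqrt{\pi_i}\le\sqrt m$. By~\eqref{eq:moser} and $V_0=0$,
\[
\sqrt{\pi_j}\,R_j=2\sqrt{\frac{1-V_{m-j}}{1+V_{m-j}}}\le2\sqrt{\frac2{m-j+2}},
\]
and hence $\sum_j\sqrt{\pi_j}\,R_j\le6\sqrt m$. The contribution is therefore at most $12me^{-2D}\le24e^{-D}$. Every \lap\ thus earns at most $2+O(e^{-D})$, which proves the theorem. \qed
\end{proof}

\end{document}
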